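# Optimal Safety Exponents for Smooth, Locally Controllable Nonlinear Systems with Stochastic Intermittent Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Predictive controllers for nonlinear systems with random measurement outages come with sufficient safety conditions, which do not say how much safety is achievable. This paper answers that question as the disturbance level $\sigma$ tends to zero. The plant is $C^\infty$ with controllable linearizations, the constraints are compact, and the disturbances are bounded and excite every state. Outages follow a two-mode Markov chain whose transition probabilities may depend on the state. Each reachable periodic orbit has a probability $\Pi$ that an outage persists for one period, and a largest Floquet multiplier of modulus $\rho$. Let $\kappa$ be the supremum of $\log(1/\Pi)/\log^+\rho$. If no open-loop input traps a recurrent unstable arc inside the constraints, then, for all but countably many constraint margins, the largest mean time to constraint violation over all causal controllers is $\sigma^{-\kappa+o(1)}$. Without the arc condition, the same exponent governs the time until a violation or a loss of prediction accuracy, in the limit of small tolerance. A periodic linear predictor attains every smaller exponent, even against worst-case disturbances. For analytic plants it does so from any analytic output that passes an observability test at one equilibrium. Neither hyperbolicity nor global controllability is assumed. In a second-order example $\kappa\approx3.84$, whereas no equilibrium gives a ratio above $0.32$.

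## 1 Introduction

Model predictive control (MPC) enforces constraints by correcting its predictions with fresh measurements. In visual servoing and networked control, measurements disappear in bursts of random length. The controller then acts in open loop, and a long enough burst can drive an unstable plant out of its safe region.

Liu et al. [1] treat this problem with a Schur-stable Koopman predictor and a two-mode Markov model of the outages. They bound the mean-square prediction error under a condition of the form $p_{11}\rho(A)^2<1$, where $p_{11}$ is the probability that an outage continues, and convert the bound into a probabilistic safety radius. Other sufficient conditions come from stochastic MPC [2], packetized predictive control [3] and dwell-time analysis [4]. These results certify particular designs. They do not say how long the best controller can keep the plant safe, or what it should do during an outage.

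For linear systems, fundamental limits are well developed. They include critical loss probabilities for Kalman filtering [5, 6], power-law tails of the error covariance [7], and the effect of eigenvalue cycles [8]. For nonlinear systems, the closest results are those of Diwadkar and Vaidya [9] and Vaidya and Elia [10]. They give necessary conditions, in terms of Lyapunov exponents of the uncontrolled system, for mean-square exponential observation and stabilization over uncertain channels.

In a controlled nonlinear plant, however, the growth of the prediction error depends on the trajectory, and the controller chooses the trajectory. This effect underlies vibrational control [11]. It also appears in data-rate theory, where Da Silva and Kawan [12] use periodic orbits to compute the invariance entropy of hyperbolic control sets. Without hyperbolicity, a bound valid for all controllers faces two obstacles. The minimal growth rate of matrix products is discontinuous under perturbation [13], so noise might lower it. Moreover, a large derivative need not produce a large error, because the uncertainty set can fold.

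This paper overcomes both obstacles, the second by adapting the rescaling idea of Yomdin [14]. The contributions, for $C^\infty$ plants with controllable linearizations and small nondegenerate disturbances, are as follows:

- An upper bound on the mean time to failure is proved for every causal controller. Failure means constraint violation if no recurrent unstable arc is trapped. In general it also includes exceeding a small prediction tolerance.
- A periodic linear predictor is shown to attain every exponent below that of the best strictly admissible orbit. For analytic plants with a suitably observable output, partial measurements suffice.
- The two exponents agree for all but countably many constraint margins. For constant $p_{11}$, this yields the mean-square threshold $p_{11}\rho_*^2=1$, where $\rho_*$ is the infimum of the per-step Floquet radii of reachable orbits.

*Notation:* $\|\cdot\|$ is the Euclidean or induced norm, $\mathcal B$ the closed unit ball, $\rho(\cdot)$ the spectral radius, and $\log^+=\max\{\log,0\}$. The symbols $\oplus$, $\ominus$ and $\dagger$ denote Minkowski sum, Pontryagin difference and pseudoinverse. For a map $\gamma$, $\operatorname{diam}\gamma$ is the diameter of its image and $\operatorname{Lip}\gamma$ its Lipschitz constant. $\mathbb E[Y;\Omega]$ means $\mathbb E[Y\mathbf 1_\Omega]$. Positive constants $c,C$ may change between lines and never depend on $\sigma$ or on time.

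## 2 Problem Formulation

### 2.1 System Model and Intermittent Measurements

Consider the system
$$x_{k+1}=F(x_k,u_k)+\sigma w_k, \tag{1}$$
where $F:\mathbb R^{n_x}\times\mathbb R^{n_u}\to\mathbb R^{n_x}$ is $C^\infty$. The input must lie in a compact set $\mathcal U$. The safe set $\mathcal X$ is compact, and $x_0\in\mathcal X$ is known. The $w_k$ are i.i.d. on $\mathcal B$ with a density bounded below there by a positive constant. A truncated Gaussian, as in [1], is an example.

In mode $\theta_k=0$ the controller receives $y_k=x_k+\sigma v_k$ with $\|v_k\|\le1$. In mode $\theta_k=1$ it receives nothing. The mode evolves by
$$\theta_{k+1}=1\iff \xi_k\le p_{\theta_k1}(x_k), \tag{2}$$
where $p_{01},p_{11}:\mathbb R^{n_x}\to(0,1)$ are continuous and the $\xi_k$ are i.i.d. uniform on $[0,1]$, independent of the disturbances. Constant functions give the Markov chain of [1]. State dependence models regions of poor visibility. Let $\underline p>0$ and $\bar p<1$ bound both functions on $\mathcal X$.

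A *causal controller* computes $u_k\in\mathcal U$ and a prediction $\hat x_k$ from the modes and measurements up to time $k$. It may be randomized and may depend on $\sigma$. The history $\mathcal F_k$ up to time $k$, including the controller's random seed, is independent of $(w_i,\xi_i)_{i\ge k}$. Two failure times are considered:
$$\tau=\inf\{k:x_k\notin\mathcal X\},\qquad \tau_R=\inf\{k:x_k\notin\mathcal X\ \text{ or }\ \|x_k-\hat x_k\|>R\}.$$
The second corresponds to the safety radius of [1].

### 2.2 Periodic Orbits and the Safety Exponent

For a margin $a\ge0$ let $\mathcal X_a=\mathcal X\oplus a\mathcal B$ and $\mathcal X_{-a}=\mathcal X\ominus a\mathcal B$, and define $\mathcal U_{\pm a}$ likewise. A trajectory of (1) with $\sigma=0$ is *nominal*. For real $a$, it is *$a$-admissible* if its states lie in $\mathcal X_a$ and its inputs in $\mathcal U_a$. Along any sequence of states and inputs, write
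$$A_i=D_xF(x_i,u_i),\qquad \Phi(k,j)=A_{k-1}\cdots A_j,\qquad \Phi(j,j)=I.$$
Let $L\ge2$ bound $\|D_xF\|$ on $\operatorname{conv}(\mathcal X_1)\times\mathcal U_1$.

Let $\mathcal O_a$ be the set of $a$-admissible periodic orbits that can be reached from $x_0$ by an $a$-admissible trajectory. For an orbit $O=(\bar x_i,\bar u_i)$ of period $T$, set $M_O=\Phi(T,0)$ and $\Pi_O=\prod_{i<T}p_{11}(\bar x_i)$.

**Definition 1.** The *safety exponent* at margin $a$ is
$$\kappa(a)=\sup_{O\in\mathcal O_a}\frac{\log(1/\Pi_O)}{\log^+\rho(M_O)}\in[0,\infty], \tag{3}$$
with $\sup\emptyset=0$. Set $\kappa^-=\lim_{a\uparrow0}\kappa(a)$ and $\kappa^+=\lim_{a\downarrow0}\kappa(a)$. The constraints are *regular* if $\kappa^-=\kappa^+$, and the common value is then denoted $\kappa$.

The function $\kappa(\cdot)$ is nondecreasing. The exponents $\kappa^\pm$ of the pair $(\mathcal X_a,\mathcal U_a)$ lie between its one-sided limits at $a$. Hence that pair is regular for all but countably many $a$.

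### 2.3 Local Controllability and Trapped Arcs

**Assumption 1.** There is $n_c\ge1$ such that, along every $0$-admissible trajectory of $n_c$ steps, the derivative $\Gamma$ of the final state with respect to the inputs has rank $n_x$.

This holds with $n_c=2$ for Euler-discretized, fully actuated mechanical systems. Compactness and the implicit function theorem give $a_0\in(0,1]$ and the following *steering property*. The final state of any $a_0$-admissible $n_c$-step trajectory can be moved by any vector of norm $r\le a_0$, with the initial state fixed, while inputs and states change by at most $Cr$.

An *$\eta$-chain* is a finite sequence of states in $\mathcal X$ and inputs in $\mathcal U$ with $\|x_{k+1}-F(x_k,u_k)\|\le\eta$. For small $\eta$, every $\eta$-chain of at least $n_c$ steps has a *shadow*: a nominal trajectory with the same first and last states, whose states and inputs are within $C_1\eta$ of those of the chain. To obtain it, cut the chain into pieces of $n_c$ to $2n_c$ steps. On each piece, run the nominal dynamics from the first state and steer to the last.

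Write $x\rightsquigarrow x'$ if, for every $\eta>0$, some $\eta$-chain leads from $x$ to $x'$.

**Assumption 2.** There is no *trapped recurrent unstable arc*. This term denotes inputs $u_k\in\mathcal U$ and continuous curves $\gamma_k:[0,1]\to\mathcal X$, $k\in\mathbb Z$, such that:

1. $\gamma_{k+1}=F(\gamma_k,u_k)$ for all $k$;
2. $\gamma_0$ is nonconstant, and $\operatorname{diam}\gamma_k\to0$ exponentially as $k\to-\infty$;
3. $x_0\rightsquigarrow x\rightsquigarrow x'$ for all points $x,x'$ on these curves.

**Remark 1.** Every linear plant satisfies Assumption 2, since a nonzero difference of trajectories that decays exponentially in backward time is unbounded in forward time.

For convex $\mathcal X$, it also holds if some symmetric, possibly indefinite $P$ satisfies $A^TPA-P\succ0$ on the convex hull of $D_xF(\mathcal X\times\mathcal U)$. Indeed, let $e_k$ be the difference of two trajectories of an arc, with $e_0\neq0$. Then $e_k^TPe_k$ tends to zero as $k\to-\infty$ and gains at least $c\|e_k\|^2$ per step, so it diverges as $k\to\infty$.

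## 3 Main Results

### 3.1 Open-Loop Error Expansion

Throughout Sections 3.1 and 3.2, Assumption 1 holds and $\kappa^+<\infty$. Fix numbers $\kappa^+<\kappa_1<b$ and a margin $a\in(0,a_0]$ with $\kappa(a)\le\kappa_1$. Put $C_b=1+b/\log(1/\bar p)$, and fix $\alpha\in(0,1)$ with
$$1+\alpha C_b\log L<b/\kappa_1. \tag{4}$$

Global controllability is replaced by a standard cell graph [15]. Take a resolution $\eta\le a/C_1$ small enough for shadows to exist. Partition $\mathcal X$ into $K$ Borel cells of diameter at most $\eta/(2L+2)$. Draw an edge from one cell to another if a one-step $(\eta/2)$-chain joins them.

Every $(\eta/2)$-chain then traces a walk. Conversely, a walk of positive length yields an $\eta$-chain between arbitrary points of its end cells. A *class* is the union of the cells of a strongly connected component, so a walk never returns to a class it has left. A class is *recurrent* if it contains a cycle and can be reached from the cell of $x_0$.

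**Lemma 1.** Every $a$-admissible trajectory $\bar x_0,\dots,\bar x_l$ with both ends in the same recurrent class satisfies
$$\max\{1,\|\Phi(l,0)\|\}^{\kappa_1}\prod_{i<l}p_{11}(\bar x_i)\ge L^{-\kappa_1(n_c+2K)}.$$

*Proof.* There is a walk from the cell of $\bar x_l$ to that of $\bar x_0$ with between $n_c$ and $n_c+2K$ steps. The shadow of the resulting chain closes the trajectory into an $a$-admissible periodic orbit $O$. Shadowing a long enough walk from $x_0$ shows that $O\in\mathcal O_a$. By (3), $\Pi_O\max\{1,\rho(M_O)\}^{\kappa_1}\ge1$. Finally, $\Pi_O\le\prod_{i<l}p_{11}(\bar x_i)$ and $\rho(M_O)\le L^{n_c+2K}\|\Phi(l,0)\|$. ∎

The next lemma transfers this growth to disturbed trajectories. It locates the growth in some window, which suffices because a fresh disturbance enters at every step.

**Lemma 2.** Let $\sigma$ be small. Let $x_t,\dots,x_{t+l}$ be a $\sigma$-chain inside a recurrent class, with
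$$l\le C_b\log(1/\sigma),\qquad \prod_{i=t}^{t+l-1}p_{11}(x_i)\le\sigma^b.$$
Then $\|\Phi(k,j)\|>\sigma^{-1-\alpha}$ for some $t\le j<k\le t+l$.

*Proof.* Since $\underline p^{\,l}\le\sigma^b$, the chain has at least $n_c$ steps. Use primes for its shadow. Uniform continuity of $\log p_{11}$ gives $\prod_i p_{11}(x_i')\le\sigma^{b-o(1)}$. By Lemma 1,
$$\|\Phi'(t+l,t)\|\ge\sigma^{-b/\kappa_1+o(1)}. \tag{5}$$

Suppose that no such window exists, and put $G=\sigma^{-1+\alpha^2}$. For all $j\le k$,
$$\|\Phi(k,j)\|\le\min\{\sigma^{-1-\alpha},L^{k-j}\}\le(\sigma^{-1-\alpha})^{1-\alpha}L^{\alpha(k-j)}=GL^{\alpha(k-j)}.$$
Moreover, $\|A_j'-A_j\|\le C\sigma$, and
$$\Phi'(k,t)=\Phi(k,t)+\sum_{j=t}^{k-1}\Phi(k,j+1)(A_j'-A_j)\Phi'(j,t).$$
Thus $g_k=L^{-\alpha(k-t)}\|\Phi'(k,t)\|$ obeys $g_k\le G+C\sigma^{\alpha^2}\sum_{j=t}^{k-1}g_j$. Gronwall's inequality gives $g_{t+l}\le G(1+C\sigma^{\alpha^2})^l\le2G$. Hence
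$$\|\Phi'(t+l,t)\|\le2\sigma^{-1-\alpha C_b\log L},$$
which contradicts (4) and (5). ∎

The third lemma turns a large derivative into an error of fixed size, at an arbitrarily small exponential cost in probability. Infinite smoothness is used here, following Yomdin [14].

**Lemma 3.** For each $\varepsilon>0$ there are $C_\varepsilon\ge1$ and $\delta_\varepsilon\in(0,1]$ such that the following holds whenever $2\sigma\le\delta\le\delta_\varepsilon$. Define maps on $\mathcal B$ by
$$\Psi_0(w)=z+\sigma w,\qquad \Psi_{i+1}=F(\Psi_i,u_i)+d_i,$$
with fixed vectors $z,d_i$ and inputs $u_i\in\mathcal U$. Suppose that some $w^*\in\mathcal B$ satisfies $\Psi_i(w^*)\in\mathcal X$ for $i\le l$ and $\|D\Psi_l(w^*)\|>C_\varepsilon e^{\varepsilon l}$.

Then there are $n\le l$ and a homothety $\iota:\mathcal B\to\mathcal B$, with center $w^*$ and ratio at least $e^{-\varepsilon l}$, such that the maps $\gamma_i=\Psi_i\circ\iota$ satisfy
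$$\operatorname{diam}\gamma_i\le\delta\ \ (i<n),\qquad \operatorname{diam}\gamma_n>\delta,\qquad \operatorname{Lip}\gamma_i\le C_\varepsilon e^{-\varepsilon(n-i)}\ \ (i\le n). \tag{6}$$

*Proof.* Fix an integer $r\ge2$ with $(\log L)/r<\varepsilon$. Let $[\gamma]=\max_{1\le s\le r}\sup_{\mathcal B}\|D^s\gamma\|$. Taylor's formula and the equivalence of norms on polynomials of degree less than $r$ give
$$[\gamma]\le C_r\max\Big\{\operatorname{diam}\gamma,\ \sup_{\mathcal B}\|D^r\gamma\|\Big\}, \tag{7}$$
where $C_r\ge1$ depends only on $r$ and $n_x$. Choose $N$ with $C_r(2L^N)^{1/r}\le e^{\varepsilon N}$, and set $C_\varepsilon=(Le^\varepsilon)^N$.

Let $\iota_j$ be the homothety with center $w^*$ and ratio $e^{-\varepsilon Nj}$. Put $j(0)=0$ and $j(i)=\lceil i/N\rceil-1$ for $i\ge1$. Let $n$ be the first $i\le l$ with $\operatorname{diam}(\Psi_i\circ\iota_{j(i)})>\delta$, or $n=l$ if there is none. It will be shown that
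$$[\Psi_{jN}\circ\iota_j]\le\delta\qquad\text{whenever } jN<n. \tag{8}$$

The case $j=0$ is immediate. Assume (8) for $j$, and let $(j+1)N<n$. Write $\gamma=\Psi_{jN}\circ\iota_j$, and let $g$ be the composition of the next $N$ steps. All intermediate images lie in $\mathcal X_1$. On the image of $\gamma$, therefore, $\|Dg\|\le L^N$, and the derivatives of $g$ up to order $r$ are bounded in terms of $N$ and $r$.

In the chain rule for $D^r(g\circ\gamma)$, every term except $Dg\,D^r\gamma$ has at least two factors that are derivatives of $\gamma$. For small $\delta_\varepsilon$ it follows that
$$\|D^r(g\circ\gamma)\|\le L^N\delta+C_{N,r}\delta^2\le2L^N\delta.$$
Precomposing with the homothety of ratio $(2L^N)^{-1/r}$ reduces this bound to $\delta$. The diameter remains at most $\delta$, so (7) bounds all $r$ derivatives by $C_r\delta$. A further homothety of ratio at most $1/C_r$ reduces them to $\delta$. By the choice of $N$, this proves (8) for $j+1$.

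Consequently, $\operatorname{Lip}(\Psi_i\circ\iota_{j(i)})\le L^N$ for $i\le n$. If no diameter exceeded $\delta$, this would give $\|D\Psi_l(w^*)\|\le L^Ne^{\varepsilon l}$, contrary to the hypothesis. Now take $\iota=\iota_{j(n)}$. Since $N(j(n)-j(i))\ge n-i-N$, (6) follows. ∎

**Lemma 4.** Let Assumption 2 hold, and fix $\delta,\varepsilon>0$. There is an integer $m$ with the following property. Let $\mathcal K$ be a recurrent class at resolution $\eta\le1/m$. Let inputs $u_i\in\mathcal U$ and maps $\gamma_{-m},\dots,\gamma_m$ on $\mathcal B$ satisfy
$$\|\gamma_{i+1}-F(\gamma_i,u_i)\|\le\tfrac1m,\qquad \operatorname{diam}\gamma_0\ge\delta,\qquad \operatorname{Lip}\gamma_{i}\le C_\varepsilon e^{\varepsilon i}\ \ (i\le0).$$
Then some point $\gamma_i(w)$ is at distance more than $1/m$ from $\mathcal K$.

*Proof.* Otherwise, take a counterexample for every $m$. By the Arzelà–Ascoli theorem and a diagonal argument, along a subsequence each input converges and each $\gamma_i$ with $i\le0$ converges uniformly. The maps with $i>0$ then converge too, and all limits take values in $\mathcal X$.

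Restrict the limits to a segment of $\mathcal B$ on which $\gamma_0$ is nonconstant. Properties 1 and 2 of Assumption 2 hold. Any two points of the limit curves are limits of points in the $m$-th class. Those points are joined to each other, and reached from $x_0$, by $(1/m)$-chains of positive length. Replacing the endpoints by their limits changes the tolerance by $o(1)$. Thus property 3 holds as well, a contradiction. ∎

### 3.2 Upper Bound for All Causal Controllers

**Theorem 1.** Let Assumption 1 hold and let $q>\kappa^+$. There are $R>0$ and $\sigma_0>0$ such that, for $\sigma\le\sigma_0$ and every causal controller:

1. $\mathbb E[\tau_R]\le\sigma^{-q}$;
2. if Assumption 2 also holds, $\mathbb E[\tau]\le\sigma^{-q}$.

*Proof.* **1) Constants.** Choose $b<q$ in Section 3.1, and then $\varepsilon>0$ with
$$2C_b\varepsilon<\alpha,\qquad b+2(n_x+1)C_b\varepsilon<q. \tag{9}$$
Choose $\delta\le\delta_\varepsilon$ so that $\log p_{11}$ varies by at most $\varepsilon$ over distances up to $\delta$ in $\mathcal X_1$. Set $R=\delta/4$. For part 2, take $m$ from Lemma 4 and require $\eta\le1/m$. This order of choices is valid because $\alpha$ does not depend on $\eta$.

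Let $\sigma\le\eta/2$ be small, and put $H=\lceil2C_b\log(1/\sigma)\rceil$. No constant below depends on the controller.

**2) The blind trajectory.** Condition on $\mathcal F_s$ at a time $s$ before failure, and let $\mathcal K$ be the class of $x_s$. Say that an *escape* occurs at time $k$ if $x_k\notin\mathcal K$. For part 1, also count $\|x_k-\hat x_k\|>R$ as an escape.

The inputs and predictions that the controller would produce if $\theta_k=1$ for all $k>s$ are determined by $\mathcal F_s$. Let $x_k(\mathbf w)$ be the *blind trajectory* generated by these inputs and $\mathbf w=(w_s,w_{s+1},\dots)$. Define
$$\Pi_k(\mathbf w)=\prod_{i=s+1}^{k-1}p_{11}(x_i(\mathbf w)).$$
Let $\phi(\mathbf w)$ be the probability, given $\mathcal F_s$ and $\mathbf w$, that the closed loop escapes during $(s,s+H]$. The closed loop follows the blind trajectory for as long as the outage lasts. Hence (2) gives
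$$\phi(\mathbf w)\ge\underline p\,\Pi_k(\mathbf w)\quad\text{if the blind trajectory escapes by time }k\le s+H. \tag{10}$$

Stop the blind trajectory at the first $k^*>s$ with $x_{k^*}\notin\mathcal K$ or $\Pi_{k^*}\le\sigma^b$. Then
$$k^*-s-1\le C_b\log(1/\sigma),\qquad \Pi_{k^*}\ge\underline p\,\sigma^b.$$
Let $\Omega_{\rm out}$ be the set of $\mathbf w$ with $x_{k^*}\notin\mathcal K$. On this set, $\phi\ge\underline p^2\sigma^b$.

If $\mathbf w\notin\Omega_{\rm out}$, then $\mathcal K$ is recurrent, and Lemma 2 gives $s<j<k\le k^*$ with $\|\Phi(k,j)\|>\sigma^{-1-\alpha}$. Let $\Omega_j$ be the set of such $\mathbf w$ for which a window starts at $j$. Together with $\Omega_{\rm out}$, these are at most $H$ sets that cover all disturbance sequences. One of them has probability at least $1/H$.

**3) Resampling one disturbance.** Fix $\mathbf w^*\in\Omega_j$ and vary only the coordinate $w_{j-1}$. Let $\Psi_i(w_{j-1})=x_{j+i}$. By (9),
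$$\|D\Psi_{k-j}(w_{j-1}^*)\|=\sigma\|\Phi(k,j)\|>\sigma^{-\alpha}>C_\varepsilon e^{\varepsilon H}.$$
Lemma 3 provides $n\le k-j$, a homothety $\iota$ and maps $\gamma_i$ satisfying (6).

For part 1, some point $\gamma_n(w')$ is farther than $\delta/2=2R$ from the blind prediction $\hat x_{j+n}$.

For part 2, the inequality $\delta<2\sigma L^n$ gives $n\ge m$ for small $\sigma$. Apply Lemma 4 to $\gamma_{n-m},\dots,\gamma_{n+m}$. Some point $\gamma_i(w')$ with $i\le n+m$ is farther than $1/m$ from $\mathcal K$.

In both cases, the maps involved take values in a fixed compact set and have Lipschitz constants bounded independently of $\sigma$. The blind trajectory therefore escapes whenever $w_{j-1}=\iota(w)$ with $w\in\mathcal B$ and $\|w-w'\|\le c$. These values of $w_{j-1}$ have probability at least $ce^{-n_x\varepsilon H}$.

Before time $j+n$, the resampled trajectory stays within $\delta$ of the original one. Thus
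$$\Pi_{j+n}(\mathbf w)\ge e^{-\varepsilon H}\Pi_{k^*}(\mathbf w^*)\ge\underline p\,e^{-\varepsilon H}\sigma^b.$$
The $m$ further steps in part 2 cost a constant factor and end before time $s+H$. By (10), the average of $\phi$ over $w_{j-1}$, with the other coordinates of $\mathbf w^*$ fixed, is at least $ce^{-(n_x+1)\varepsilon H}\sigma^b$.

**4) Repeated trials.** By Fubini's theorem, whichever set has probability at least $1/H$,
$$\Pr\big(\text{escape during }(s,s+H]\mid\mathcal F_s\big)\ge\pi_\sigma:=\frac cH\,e^{-(n_x+1)\varepsilon H}\sigma^b.$$
Apply this at $s=0,H,2H,\dots$. Each escape is either a failure or a permanent departure from one of at most $K$ classes. The mean failure time is therefore at most $KH/\pi_\sigma$. By (9), this is below $\sigma^{-q}$ for small $\sigma$. ∎

**Remark 2.** Assumption 2 cannot be removed from part 2. Let $F(x,u)=f(x)+u$, where $f$ is a solenoid map sending a solid torus $\mathcal X$ into its interior, and let $\mathcal U$ be a small ball. An invariant expanding cone field gives $\kappa^+<\infty$, yet $\tau=\infty$ for small $\sigma$.

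For scalar plants with $\kappa^+<\infty$, on the other hand, Assumption 2 follows from Assumption 1. A trapped arc would lie in one recurrent class. Lemma 1 and the mean value theorem would then force $\operatorname{diam}\gamma_k\to\infty$.

### 3.3 Periodic Linear Prediction and Attainability

**Theorem 2.** Let Assumption 1 hold and let $0<q<\kappa^-$. There is a controller, independent of $\sigma$, such that for all small $R$ and $\sigma$ and all $k$, one has $\hat x_k\in\mathcal X_{-R}$ and
$$\mathbb E\big[\|x_k-\hat x_k\|^q;\ \tau_R\ge k\big]\le C\sigma^q,\qquad \Pr(\tau_R\le k)\le Ck(\sigma/R)^q. \tag{11}$$
In particular, $\mathbb E[\tau]\ge\mathbb E[\tau_R]\ge c(R/\sigma)^q$. These bounds hold for arbitrary causal disturbances in $\mathcal B$, which may include model residuals.

*Proof.* **1) Choice of orbit.** There are $a>0$ and $O\in\mathcal O_{-a}$, of period $T$, with $\Pi_O\max\{1,\rho(M_O)\}^q<1$. Choose
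$$\mu>\max\{1,\rho(M_O)\}^{1/T},\qquad \nu>\Pi_O^{1/T},\qquad \nu\mu^q<1.$$
For a large multiple $N>n_c$ of $T$,
$$\|\Phi(N,0)\|\le\mu^N/2,\qquad \underline p^{-n_c}\Pi_O^{N/T}\le\nu^N/2. \tag{12}$$

**2) Control law.** The controller reaches $O$ in open loop and then follows it in blocks $(\bar x_i,\bar u_i)_{i<N}$. Its prediction is always the current nominal state. It applies $\bar u_i$ for $i<N-n_c$.

A block is *informative* if a measurement $y_i$ arrives at some $i\le N-n_c$. In that case the controller adds
$$\Delta u=-\Gamma^\dagger\hat d,\qquad \hat d=\Phi(N,i)(y_i-\bar x_i), \tag{13}$$
to the last $n_c$ nominal inputs. The correction is omitted if the block is uninformative or the corrected inputs leave $\mathcal U$.

Let $d$ and $d^+$ be the deviations from the nominal state at the start and end of a block, with $\|d\|$ and $\sigma$ small. All deviations in the block, and $\Delta u$, are $O(\|d\|+\sigma)$, so the correction is feasible. Taylor's formula gives
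$$\hat d=\Phi(N,0)d+O(\|d\|^2+\sigma),\qquad d^+=\Phi(N,0)d+\Gamma\Delta u+O(\|d\|^2+\sigma).$$
Hence, for some constant $C_2$,
$$\|d^+\|\le\begin{cases}C_2(\|d\|^2+\sigma)&\text{in an informative block},\\ \mu^N\|d\|+C_2\sigma&\text{otherwise}.\end{cases} \tag{14}$$
An uninformative block requires $N-n_c$ consecutive transitions from mode $1$ to mode $1$. By (12) and continuity of $p_{11}$, its conditional probability is at most $\nu^N$.

**3) Moment bound.** Choose $C_3\ge1$ with $C_2+C_3\le\mu^NC_3$, and set $V=(\|d\|+C_3\sigma)^q$. If a block starts at a time $t<\tau_R$, then $\|d\|\le R$, and (14) yields
$$\mathbb E[V^+\mid\mathcal F_t]\le\big[(\nu\mu^q)^N+(2C_2R)^q\big]V+C\sigma^q. \tag{15}$$
The bracket is bounded away from $1$ for small $R$, and the open-loop approach produces deviations of order $\sigma$. Iterating (15) gives $\mathbb E[V;\tau_R>t]\le C\sigma^q$ at every block start $t$. The bound on deviations within a block then gives the first inequality in (11).

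For $R\le a$, every failure has $\|x_k-\hat x_k\|>R$. Markov's inequality gives $\Pr(\tau_R=k)\le C(\sigma/R)^q$, and summing proves the second inequality. Taking $k$ to be a small multiple of $(R/\sigma)^q$ gives the bound on the mean. ∎

The online computation (13) is a matrix–vector product. The orbit is also needed only during long outages.

**Corollary 1.** In Theorem 2, suppose that $x_0$ is a $(-a)$-admissible equilibrium and that a $(-a)$-admissible trajectory leads from $O$ back to $x_0$. For each $\zeta>0$, the controller can be chosen so that, in addition, $\Pr(\hat x_k\ne x_0,\ \tau_R>k)\le\zeta$ for all $k$.

*Proof.* Use blocks of $n_c+1$ steps at $x_0$, with the correction (13). After $J$ consecutive uninformative blocks, transfer to $O$. Stay there until a block is informative, and then transfer back. Treat both transfers as uninformative blocks.

An uninformative block off $O$ multiplies $V$ by at most a constant $\Lambda\ge1$. Weight $V$ by $(2\Lambda)^i$, where $i\le J+2$ is the number of blocks that remain before reaching $O$ if no measurement arrives. Each such block then at least halves the weighted function. An informative block raises the weight by at most $(2\Lambda)^{J+2}$, which the factor $(2C_2R)^q$ offsets for small $R$. Thus the contraction in (15) persists, and (11) follows.

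Before failure, each uninformative block other than a transfer requires $\xi_i\le\bar p$ at its first step. An excursion that starts at a given time and lasts at least $l$ steps therefore has probability at most $C\bar p^{\,J+l/N}$, with $C$ independent of $J$. Summing over $l$ and taking $J$ large completes the proof. ∎

Partial measurements need not lower the exponent.

**Theorem 3.** Replace the measurement by $y_k=h(x_k)+\sigma v_k$, with $F$ and $h$ real analytic on the whole space. Suppose that, at some equilibrium, $A_e=D_xF$ is invertible and $(A_e^d,Dh)$ is observable for every integer $d\ge1$. Then Theorems 1 and 2 hold with the same exponents $\kappa^\pm$.

*Proof.* The proof of Theorem 1 does not use the form of the measurement.

For Theorem 2, fix a small $\varepsilon\in(0,1/2)$. For $\mathcal J\subseteq\{0,\dots,N-n_c\}$, let $Q_{\mathcal J}$ stack the matrices $Dh(\bar x_i)\Phi(i,0)$, $i\in\mathcal J$. The function $\det(Q_{\mathcal J}^TQ_{\mathcal J})$ is analytic in the block's initial state and its first $N-n_c$ inputs.

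Szemerédi's theorem [16] states that, for large $N$, every subset of $\{0,\dots,N-1\}$ with more than $\varepsilon N$ elements contains an arithmetic progression of length $n_x$. For such $\mathcal J$, the observability hypothesis makes the determinant nonzero at the equilibrium. Its zero set is therefore nowhere dense.

An arbitrarily small perturbation of the block makes these finitely many determinants nonzero at once. By the steering property, the last $n_c$ inputs can close the perturbed block into a periodic orbit. That orbit can be reached by running the original block once and steering at its end. The margin and (12) are preserved up to arbitrarily small losses.

Now call a block informative if its set $\mathcal J$ of reception times has more than $\varepsilon N$ elements, and use
$$\hat d=\Phi(N,0)\,Q_{\mathcal J}^\dagger\big(y_i-h(\bar x_i)\big)_{i\in\mathcal J}$$
in (13). Then (14) holds as before.

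There are at most $e^{NS(\varepsilon)}$ uninformative patterns, where $S$ is the binary entropy. In each, all but $2\varepsilon N+n_c$ of the $N$ transitions go from mode $1$ to mode $1$. An uninformative block thus has conditional probability at most
$$2e^{NS(\varepsilon)}\,\underline p^{-2\varepsilon N-n_c}\,\Pi_O^{N/T}.$$
This is at most $\nu^N$ if $\varepsilon$ is chosen small and then $N$ large. The rest of the proof is unchanged. ∎

The observability hypothesis excludes the loss of rank under periodic sampling that is caused by eigenvalue cycles [8]. The output may be scalar, and the equilibrium need not be admissible.

### 3.4 Exact Exponent and Mean-Square Threshold

**Theorem 4.** Let Assumption 1 hold and let the constraints be regular. The measurements are either full-state or as in Theorem 3. Suprema are taken over all causal controllers.

1. **Time to constraint violation.** Under Assumption 2,
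$$\lim_{\sigma\to0}\frac{\log\sup\mathbb E[\tau]}{\log(1/\sigma)}=\kappa.$$
2. **Time to violation or loss of accuracy.** Without Assumption 2, the lower and upper limits of $\log\sup\mathbb E[\tau_R]/\log(1/\sigma)$ as $\sigma\to0$ both tend to $\kappa$ as $R\to0$.
3. **Mean-square threshold.** Consider the requirement that, for some $R,C>0$ and every small $\sigma$, some controller satisfies
$$\hat x_k\in\mathcal X_{-R},\qquad \mathbb E\big[\|x_k-\hat x_k\|^2;\ \tau_R\ge k\big]\le C\sigma^2\qquad\text{for all }k. \tag{16}$$
It can be met if $\kappa>2$ and cannot be met if $\kappa<2$.

*Proof.* Parts 1 and 2 follow from Theorems 1–3, since $\tau_R$ is nondecreasing in $R$ and $\tau_R\le\tau$. If $\kappa>2$, then (16) is given by Theorem 2 with $q=2$.

Conversely, (16) remains true when $R$ is decreased. By Markov's inequality it implies $\Pr(\tau_R=k)\le C\sigma^2/R^2$, and hence $\mathbb E[\tau_R]\ge cR^2\sigma^{-2}$. For $\kappa<2$ and small $R$, this contradicts Theorem 1. ∎

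**Remark 3.** For constant $p_{11}$, (3) reduces to
$$\kappa=\frac{\log(1/p_{11})}{\log^+\rho_*},\qquad \rho_*=\inf_{O\in\mathcal O_0}\rho(M_O)^{1/T}.$$
The condition $\kappa>2$ becomes $p_{11}\rho_*^2<1$. It has the form of the criterion in [1], with the best reachable orbit in place of the latent matrix. A time-invariant linear predictor assigns the same error growth to every input sequence, so it cannot express this choice of orbit.

## 4 Numerical Illustration

The values in this section are computed in closed form. Consider a servo axis with position $x^{(1)}$ and velocity $x^{(2)}$, whose negative damping is strongest at low speed:
$$x^{(1)}_{k+1}=1.05\,x^{(1)}_k+x^{(2)}_k,\qquad x^{(2)}_{k+1}=f(x^{(2)}_k)+u_k,\qquad f(s)=1.05\,s+\tanh s.$$
Disturbances are added as in (1). Take $x_0=0$, $\mathcal X=[-3,3]^2$ and $\mathcal U=[-8,8]$. Only the position is measured. As in [1], let $p_{01}=0.15$ and $p_{11}=0.8$.

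Assumption 1 holds with $n_c=2$. Two distinct trajectories with the same input separate without bound, because $f'\ge1.05$, so Assumption 2 holds. At the origin, $A_e$ is invertible and every power of it has a positive upper-right entry, so Theorem 3 applies.

The Jacobians are triangular with diagonal entries $1.05$ and $f'(x^{(2)})$. Every $a$-admissible orbit therefore has $\rho(M_O)^{1/T}\ge f'(3+a)$. For small $|a|$, equality holds on the period-two orbit through $\pm(-s/2.05,\,s)$ with $s=3+a$. This orbit is reached from the origin in two steps, and all the required inputs have magnitude below $7.2$. Hence the constraints are regular, and
$$\rho_*=f'(3)\approx1.0599,\qquad \kappa=\frac{\log1.25}{\log f'(3)}\approx3.84.$$

By contrast, every admissible equilibrium has $|x^{(2)}|\le0.15$, and so has spectral radius at least $f'(0.15)\approx2.028$.

| Nominal motion | Growth per step | Ratio in (3) | Value of $p_{11}$ at which the ratio equals 2 |
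|---|---|---|---|
| Origin | 2.050 | 0.311 | 0.238 |
| Best equilibrium | 2.028 | 0.316 | 0.243 |
| Best periodic orbit | 1.060 | 3.84 | 0.890 |

Theorem 1, applied to $[-3,3]\times[-0.15,0.15]$, shows that no controller keeps the state in this strip for a mean time above $\sigma^{-0.32}$ when $\sigma$ is small. Oscillation keeps it in $\mathcal X$ for a mean time above $\sigma^{-3.83}$, and no causal controller reaches $\sigma^{-3.84}$.

## 5 Conclusion

For smooth plants with controllable linearizations, regular constraints and no trapped recurrent unstable arc, the optimal mean time to constraint violation under Markov measurement outages follows a power law as the disturbance level vanishes. Its exponent is set by the reachable periodic orbits that best trade the persistence of outages against instability. A periodic linear predictor approaches this exponent even under worst-case disturbances, and no causal controller exceeds it under random ones. The analysis does not determine prefactors, the boundary case $\kappa=2$ of the mean-square threshold, or the exponent at the countably many irregular margins, where it gives only the bounds $\kappa^-$ and $\kappa^+$.
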